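# Policy Gradient Adaptive Control of Unknown Linear Switched Systems without Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive controllers that forget old data are usually given a permanent probing signal. We prove that, for a large class of switched systems, the adaptation supplies this excitation itself. The controller runs least squares with exponential forgetting and memory $L$, and takes one Gauss–Newton policy gradient step per sample on the linear quadratic regulator cost. The plant has at least two states and nondegenerate sub-Gaussian noise. Its unknown modes lie in a compact set of stabilizable pairs with invertible state matrix and full-column-rank input matrix. Switches are at least $2L\log L$ steps apart and have size at most $\delta$, where $\delta\ge L^{-1/2}$ need only be polylogarithmically small. From an accurate initial estimate, and with high probability over a finite horizon, the closed loop is stable and the covariance does not wind up. The excess cost is $\tilde O(\delta)$ at all times, and returns to $\tilde O(L^{-1/2})$ within $L\log L$ steps of every switch.

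## I. Introduction

Tracking the linear quadratic regulator (LQR) of a changing plant requires forgetting old data. The discarded information is hard to replace in closed loop, because a fixed gain $K$ reveals only $A+BK$. Certainty-equivalence control therefore has suboptimal, self-confirming equilibria [3]–[5]. With forgetting, a lack of excitation also causes covariance wind-up and bursts [6], [7].

Existing guarantees for changing plants take one of two routes. The first adds a probing signal, as in data-driven stabilization of switched systems [8] and dynamic regret minimization [9]. The second needs no excitation, but uses a known set of stabilizable models and proves stability without convergence to the optimal gain [10], [11]. For time-invariant plants, exploration can be stopped when the model structure makes the optimal controller identifiable [12], [13].

Policy gradient adaptive control (PGAC) updates the gain by gradient steps on an estimated LQR cost [2]. Laurent, Zhao, Eising and Dörfler [1] apply it to noise-free switched systems with small jumps and a dwell time. They keep a probing signal on at all times, and report that its contribution dominates their state bound. Their analysis also asserts that least squares on data from two modes errs by no more than the jump. This fails for weakly exciting data (Section IV). Removing the probing signal thus raises two questions. What renews the forgotten information? And what prevents a switch from throwing a poorly excited estimate far away?

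We answer both for PGAC with a forgetting factor, under the assumptions listed in the abstract. The algorithm uses no probing, projection, reset or change detection. The proof rests on two facts.

1. **The loop excites itself.** With at least two states, noise-driven gain fluctuations keep the information matrix at least of order $\sqrt L$, up to logarithms, away from switches.
2. **Feedback limits the effect of mixed-mode data.** A jump of size $\delta$ causes an estimation error of $\tilde O(\sqrt\delta)$. The bound obtained from the excitation level alone is $\tilde O(\delta L^{1/4})$, which can be arbitrarily large.

To our knowledge, this is the first guarantee that an LQR scheme with no exploration mechanism relearns the optimal gain after switches in both $A$ and $B$.

That a drifting adaptive loop can generate excitation was observed in the study of bursting [7]. The benefit of limited memory against incomplete learning was shown for a static one-parameter model in [14]. We use the determinant argument of [15], and a potential modeled on the classical proof that planar Brownian motion misses points.

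Section II fixes notation and the policy update. Section III states the results, Section IV gives two examples, and Section V concludes. The Appendix contains the proofs.

## II. Preliminaries

### A. Policy gradient methods for the linear quadratic regulator

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. Let $\Theta=[B,A]$ be stabilizable, with $n$ states and $m$ inputs, and let $Q,R,W\succ0$. A stabilizing gain $K$ has cost
$$C_\Theta(K)=\operatorname{Tr}\big((Q+K^\top RK)\Sigma_K\big),\qquad \Sigma_K=W+(A+BK)\Sigma_K(A+BK)^\top .$$
Let $\mathcal K(\Theta)$ be the optimal gain, $P$ the Riccati solution, and $V(\Theta)=\operatorname{Tr}(PW)$ the optimal cost. Put
$$F=A+B\mathcal K,\quad H=R+B^\top PB,\quad M=PF,\quad \Sigma=\Sigma_{\mathcal K},\quad \Psi=\begin{bmatrix}\mathcal K\\ I_n\end{bmatrix},\quad E=\begin{bmatrix}I_m\\0\end{bmatrix}.$$
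These are smooth functions of $\Theta$, and completing the square gives
$$C_\Theta(K)-V(\Theta)=\operatorname{Tr}\big(\Sigma_K(K-\mathcal K)^\top H(K-\mathcal K)\big).\tag{1}$$
Since $A=(I+BR^{-1}B^\top P)F$, the matrices $F$ and $M$ are invertible whenever $A$ is.

**Lemma 1.** *Let $\mathcal L(X)=PX+\sum_{k\ge0}(F^\top)^k(X^\top M+M^\top X)F^{k+1}$. The derivatives in a direction $\Delta$ satisfy*
$$H\,\mathrm d\mathcal K[\Delta]=-(\Delta E)^\top M-B^\top\mathcal L(\Delta\Psi),\qquad \mathrm dV[\Delta]=2\operatorname{Tr}(M^\top\Delta\Psi\Sigma).$$

### B. Policy gradient adaptive control

PGAC alternates between refreshing a model $\hat\Theta$ and improving the gain by a map $K\mapsto\mathcal U(K,\hat\Theta)$. Our default is the Gauss–Newton gradient step of size $1/2$ [16], which is Hewer's iteration [17]:
$$\mathcal U(K,\hat\Theta)=-(R+\hat B^\top\hat P_K\hat B)^{-1}\hat B^\top\hat P_K\hat A .$$
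Here $\hat P_K$ is the value matrix of $K$ on the model. We use only that
$$\|\mathcal U(K,\hat\Theta)-\mathcal K(\hat\Theta)\|\le C_u\|K-\mathcal K(\hat\Theta)\|^2+1/L\tag{2}$$
for $\hat\Theta$ in a fixed neighborhood of the set of modes and $K$ in a fixed neighborhood of $\mathcal K(\hat\Theta)$.

The Gauss–Newton step satisfies (2) by its quadratic convergence. So does the exact LQR gain. By local strong convexity, so do $\lceil C\log L\rceil$ ordinary gradient steps with a small constant stepsize and $C$ large enough.

## III. Policy gradient adaptive control of switched systems without probing

### A. Problem formulation and the algorithm

Consider
$$x_{t+1}=\Theta_tz_t+w_t,\qquad \Theta_t=[B_t,A_t],\qquad z_t=\begin{bmatrix}u_t\\x_t\end{bmatrix}.$$
The parameters and the switching times are unknown. They may depend on the past: we only require them to be adapted to a filtration $(\mathcal F_t)$ to which the state is adapted. Let $\lambda=1-1/L$, with $L$ an integer.

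**Algorithm 1.** Given $\hat\Theta_0$ and $G_0$, set $K_0=\mathcal K(\hat\Theta_0)$. For $t=0,1,\dots$:

1. Apply $u_t=K_tx_t$ and observe $x_{t+1}$.
2. With $\varepsilon_t=x_{t+1}-\hat\Theta_tz_t$, set
$$G_{t+1}=\lambda G_t+z_tz_t^\top,\qquad \hat\Theta_{t+1}=\hat\Theta_t+\varepsilon_tz_t^\top G_{t+1}^{-1}.$$
3. Set $K_{t+1}=\mathcal U(K_t,\hat\Theta_{t+1})$.

### B. Closed-loop stability and tracking

Fix a horizon $T\ge L$, a failure probability $p\in(0,1)$, and a number $\iota\ge\log(TL/p)$.

**Assumption 1.** We have $n\ge2$. All $\Theta_t$ lie in a compact set $\mathcal M$ of stabilizable pairs with $A$ invertible and $B$ of full column rank.

The set $\mathcal M$ need not be small, convex or known.

**Assumption 2.** There are times $0=T_0<T_1<\cdots$ with $T_{i+1}-T_i\ge2L\log L$. The increment $\Delta_t=\Theta_t-\Theta_{t-1}$ satisfies $\|\Delta_t\|\le\delta$ at the switching times $T_1,T_2,\dots$, and $\|\Delta_t\|\le L^{-3/2}$ otherwise.

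**Assumption 3.** Given $\mathcal F_t$, the noise $w_t$ has mean zero and covariance $W$, and $\exp(|w_t|^2/\sigma^2)$ has mean at most $2$. The initial data satisfy
$$\sqrt L\,I\preceq G_0\preceq LI,\qquad \|(\hat\Theta_0-\Theta_0)G_0^{1/2}\|\le\iota,\qquad |x_0|\le\iota .$$

Such an initialization corresponds to least squares on an offline batch of order $\sqrt L$ exciting samples. No rank condition is imposed on the online data.

We begin with what holds for arbitrary inputs.

**Lemma 2.** *For every $t$,*
$$\|(\hat\Theta_t-\Theta_t)G_t^{1/2}\|\le\|(\hat\Theta_0-\Theta_0)G_0^{1/2}\|+\sum_{j=1}^t\lambda^{\frac{t-j}2}\|G_j\|^{\frac12}\|\Delta_j\|+\Big\|\sum_{s<t}\lambda^{t-1-s}w_sz_s^\top G_t^{-1/2}\Big\|.$$

Just after a switch, this bound is of order $\delta\sqrt L$. Even if $G_t\succeq\sqrt L\,I$, it bounds the parameter error only by $\delta L^{1/4}$, up to logarithms. The closed loop does much better.

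Define $\delta_t=L^{-1/2}$ for $t<T_1$, and
$$\delta_t=L^{-1/2}+\delta\lambda^{(t-T_i)/2}\qquad\text{for } T_i\le t<T_{i+1},\ i\ge1 .$$

**Theorem 1 (Stability, self-excitation and tracking).** *There are absolute constants $a,b$, and constants $\iota_0,c,C>0$ depending only on $\mathcal M,Q,R,W,\sigma$ and the constants in (2), with the following property. Suppose that Assumptions 1–3 hold, that $\iota\ge\iota_0$, and that*
$$L^{-1/2}\le\delta\le\iota^{-a}.$$
*Then, with probability at least $1-p$, Algorithm 1 is well defined up to time $T$, and for all $t\le T$:*

*(i) $|x_t|\le C(1-c)^t|x_0|+C\max_{s<t}|w_s|$;*

*(ii) $G_t\succeq\iota^{-b}\delta_t^{-1}I$;*

*(iii) the estimation error and the excess cost satisfy*
$$\|\hat\Theta_t-\Theta_t\|^2+C_{\Theta_t}(K_t)-V(\Theta_t)\le\begin{cases}\iota^b\delta&\text{always},\\ \iota^bL^{-1/2}&\text{if no switch lies in }(t-L\log L,\,t].\end{cases}$$

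The rate $L^{-1/2}$ is the one that tuned probing gives with $L$ samples. Probing of variance $s$ costs order $s$ and leaves a squared error of order $1/(Ls)$; compare [20]. The algorithm reaches this balance without being tuned to it.

**Corollary 1 (Realized cost).** *Under the hypotheses of Theorem 1, let $N$ be the number of switches up to time $T$. With probability at least $1-p$,*
$$\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top Ru_t-V(\Theta_t)\big)\le\iota^b\big(\delta NL+T/\sqrt L\big).$$

We now give the informal reasons for these results and discuss their scope.

**Why the loop excites itself.** Take one input. Information about $B$ arrives when the gain differs from its running average. Noise then moves $\hat B$ in proportion to this difference, and by Lemma 1 it moves the gain along $w_t^\top M$. The difference therefore resembles a time-changed Brownian motion in $\mathbb R^n$, which is not absorbed at the origin when $n\ge2$. The weaker the information, the faster this motion runs.

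**Why a switch is not amplified.** The old data keep the old closed loop known to accuracy about $\delta$. A model that fits those data but recommends a very different gain must predict a lower optimal cost, by (1). But along Algorithm 1 the predicted cost $V(\hat\Theta_t)$ cannot decrease by much more than $\delta$.

**No dwell time for slow variation.** Assumption 2 allows continuous drift with no switches. A drift of at most $v$ per step is tracked with excess cost $\tilde O(v^{1/3})$, by taking $L=\lfloor v^{-2/3}\rfloor$ and $\delta=L^{-1/2}$.

**Limitations.** The horizon is finite, although it may be exponential in a power of $1/\delta$. We do not compute $a$ and $b$. We do not cover a rectangular window or a single ordinary gradient step per sample, and we prove no converse for $n=1$. The bound in Corollary 1 is larger in general than the $\tilde O(\sqrt{NT})$ that [9] obtains with probing, restarts and supplied stabilizing gains.

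## IV. Examples

### A. Mixed-mode data can amplify a jump

Take $n=m=1$, no noise, and modes $[B,A]=[1,1]$ and $[1,1+\delta]$. In the first mode, $x_0=1$ and $u_0=0$ give $x_1=1$. In the second, $u_1=s>0$ gives $x_2=1+\delta+s$.

The two regressors are independent, and least squares returns $\hat A=1$ and $\hat B=1+\delta/s$. The error is unbounded as $s\to0$. Hence the bound by the jump size in [1, Lemma 2] does not follow from full rank alone. Theorem 1(iii) provides a closed-loop replacement for Algorithm 1.

### B. Choosing the memory

Let the modes be constant between switches, and let the switches be at least $T_d\ge C\delta^{-2}\iota^3$ steps apart, where $\delta\le\iota^{-a}$. Take $L=\lceil(T_d/\delta)^{2/3}\rceil\le T$. Corollary 1 gives an average excess cost of $\tilde O((\delta/T_d)^{1/3})$. The jumps may accumulate and carry the plant across $\mathcal M$, so no single gain need stabilize all the modes visited.

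## V. Conclusions

Under Assumptions 1–3 and for polylogarithmically small jumps, PGAC with forgetting relearns the optimal gain after every switch without probing, with high probability over a finite horizon. The fluctuations of the gain renew the information, and the predicted optimal cost confines the estimate while the data are mixed. Jumps of constant size, and the optimal regret attainable without probing, remain open.

## Appendix: Proofs

### A. Proofs of Lemmas 1 and 2

Differentiate $P=Q+\mathcal K^\top R\mathcal K+F^\top PF$. The terms in $\mathrm d\mathcal K$ cancel because $R\mathcal K+B^\top M=0$. Hence
$$\mathrm dP=\sum_{k\ge0}(F^\top)^k(X^\top M+M^\top X)F^k,\qquad X=\Delta\Psi .$$
This gives $\mathrm dV$. Differentiating $R\mathcal K+B^\top PF=0$ gives $\mathrm d\mathcal K$, which proves Lemma 1.

For Lemma 2, iterate $\hat\Theta_{t+1}G_{t+1}=\lambda\hat\Theta_tG_t+x_{t+1}z_t^\top$ to obtain
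$$(\hat\Theta_t-\Theta_t)G_t=\lambda^t(\hat\Theta_0-\Theta_0)G_0-\sum_{j=1}^t\lambda^{t-j}\Delta_jG_j+\sum_{s<t}\lambda^{t-1-s}w_sz_s^\top .$$
Multiply by $G_t^{-1/2}$ and use $\lambda^{t-j}G_j\preceq G_t$. ∎

### B. Conventions and basic estimates

The constants $c,C$ depend only on the data listed in Theorem 1, and $\iota_0$ is taken sufficiently large. We write $X\lesssim Y$ or $X=\tilde O(Y)$ when $|X|\le C\iota^kY$ for an absolute $k$. Put
$$\nu=\delta^{1/4},\qquad \rho=\iota^{b_2}\sqrt\delta .$$
We choose the exponents $b_1$, $b_2$ and $a$ in this order. Since $a$ comes last, every fixed positive power of $\delta$ is small compared with the inverse powers of $\iota$ that occur.

Call $t$ *regular* if
$$\|G_s^{-1}\|\le2\iota^{b_1}\delta_s\quad\text{and}\quad\|\hat\Theta_s-\Theta_s\|\le2\rho\qquad\text{for all }s\le t.\tag{3}$$
In Sections B–D we use only that both right sides are at most $\nu/2$. The hidden exponents there do not depend on $b_1$ or $b_2$.

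We use three standard estimates. Each application fails with probability at most $e^{-10\iota}$.

**(P1)** We have $|w_t|\le\iota$ for all $t\le T$.

**(P2)** For adapted vectors $\phi_s$ and $Y=I+\sum_{s<t}\phi_s\phi_s^\top$, the self-normalized inequality [18, Theorem 1] gives
$$\Big\|\sum_{s<t}w_s\phi_s^\top Y^{-1/2}\Big\|^2\le C(\iota+\log\det Y).$$

**(P3)** Let $\mu_s=\langle v_s,w_s\rangle+\langle Y_s,w_sw_s^\top-W\rangle$, with $\mathcal F_s$-measurable coefficients. Suppose that $|v_s|+|Y_s|\le c_s\le q$, where $q$ is $\mathcal F_{s_0}$-measurable. Then, simultaneously for all $s_1\le T$,
$$\Big|\sum_{s_0\le s<s_1}\mu_s\Big|\lesssim q+\Big(\sum_{s_0\le s<s_1}c_s^2\Big)^{1/2}.$$
This follows from the maximal inequality for the supermartingales $\exp\sum(\eta\mu_s-C\eta^2c_s^2)$, with $\eta=\pm c2^{-j}/q$ and $0\le j\le\log_2T$.

For each starting time, we apply these estimates to a bounded number of sequences. Their coefficients are set to zero once regularity, (P1), or the block condition of Section D has failed. A union bound gives an event of probability at least $1-p$, on which we work from now on.

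Define the $\mathcal F_t$-measurable quantities
$$\Gamma_t=G_{t+1}^{-1},\quad \tau_t=\|\Gamma_t\|,\quad \Psi_t=\Psi(\hat\Theta_t),\quad J_t=E^\top\Gamma_t\Psi_t,\quad \Lambda_t=\Psi_t^\top\Gamma_t\Psi_t,\quad h_t=\operatorname{Tr}\Lambda_t,$$
$$g_t=\Gamma_tz_t,\quad \ell_t=z_t^\top\Gamma_tz_t,\quad r_t=K_t-\mathcal K(\hat\Theta_t),\quad d_t=(\Theta_t-\hat\Theta_t)z_t .$$
Thus $\varepsilon_t=w_t+d_t$ and $\hat\Theta_{t+1}-\hat\Theta_t=\varepsilon_tg_t^\top$. At regular times,
$$\tau_t\le\nu,\qquad h_t\le C\tau_t,\qquad |\Gamma_t\Psi_t|^2\le\tau_th_t .$$
The Sherman–Morrison formula gives
$$\lambda\Gamma_{t+1}=\Gamma_t-\omega\tilde g\tilde g^\top,\qquad \tilde g=\Gamma_tz_{t+1},\quad 0<\omega\le2.\tag{4}$$

**Lemma 3.** *At every regular time $t$, Theorem 1(i) holds, $|z_t|\lesssim1$, and $\|r_t\|\le h_t+1/L\lesssim h_t$. Moreover,*
$$g_t=\Gamma_t\Psi_tx_t+\tilde O(\tau_th_t),\qquad |\hat\Theta_{t+1}-\hat\Theta_t|^2+|\Lambda_{t+1}-\Lambda_t|\lesssim\tau_th_t,\tag{5}$$
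$$\|(\hat\Theta_t-\Theta_t)G_{t+1}^{1/2}\|\lesssim\sqrt L\,\delta_t,\qquad |d_t|\lesssim\delta_t\sqrt{Lh_t}.\tag{6}$$

*Proof.* We prove the bound on $r_t$ by induction, starting from $r_0=0$. If it holds up to time $t$, then $\|K_s-\mathcal K(\Theta_s)\|\le C\nu$ for $s\le t$. Also $\|P(\Theta_{s+1})-P(\Theta_s)\|\le C\delta$. The Riccati equation therefore gives
$$|P(\Theta_{s+1})^{1/2}x_{s+1}|\le(1-c)|P(\Theta_s)^{1/2}x_s|+C|w_s|.$$
This proves (i). It follows that $|z_s|\lesssim1$, $\|G_{t+1}\|\lesssim L$, and $1/L\lesssim h_t$.

Since $z_t=\Psi_tx_t+Er_tx_t$, we obtain the estimates of $g_t$ and $\hat\Theta_{t+1}-\hat\Theta_t$. By (2),
$$\|r_{t+1}\|\le\tilde O(\tau_th_t)+1/L.$$
Replacing $\Psi_t$ by $\Psi_{t+1}$ changes $\Lambda_t$ by $\tilde O(\tau_th_t)$. In (4) we have $\Psi_{t+1}^\top\tilde g=\tilde O(h_t)$, so updating $\Gamma_t$ changes it by a further $\tilde O(h_t^2+h_t/L)$. This proves (5). In particular $h_{t+1}\ge h_t/2$, which closes the induction.

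For (6), use Lemma 2. Assumption 2 gives $\sum_j\lambda^{(t-j)/2}\|\Delta_j\|\le C\delta_t$. Apply (P2) with $\phi_s=\lambda^{t-1-s}z_s$, for which $Y\preceq2G_t$. Finally, $G_{t+1}\preceq2G_t$ and
$$\ell_t=x_t^\top\Lambda_tx_t+\tilde O(\nu h_t)\lesssim h_t .\qquad∎\tag{7}$$

**Lemma 4 (Averaging).** *Consider a regular interval starting at $s_0$, of length at most $L\log L$. Let $F_0,\Sigma_0$ be the values of $F,\Sigma$ at $\Theta_{s_0}$, and put $\varpi=\max_s\|A_s+B_sK_s-F_0\|$, so that $\varpi\lesssim\nu$. For adapted matrices with $\|\mathsf A_s\|\le c_s\le q$, where $q$ is $\mathcal F_{s_0}$-measurable,*
$$\sum\big(x_s^\top\mathsf A_sx_s-\operatorname{Tr}(\mathsf A_s\Sigma_0)\big)=\tilde O\Big(q+\sum\|\mathsf A_{s+1}-\mathsf A_s\|+\varpi\sum c_s+\big(\textstyle\sum c_s^2\big)^{1/2}\Big).\tag{8}$$
*On every such interval,*
$$\sum\ell_s\le C\iota,\qquad \sum h_s\lesssim1.\tag{9}$$
*If the interval has length $L$, then $\sum x_sx_s^\top\succeq cLI$.*

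*Proof.* We may symmetrize $\mathsf A_s$. Solve $Y_s-F_0^\top Y_sF_0=\mathsf A_s$, so that $\operatorname{Tr}(Y_sW)=\operatorname{Tr}(\mathsf A_s\Sigma_0)$. Then
$$x_s^\top\mathsf A_sx_s=x_s^\top Y_sx_s-x_{s+1}^\top Y_sx_{s+1}+2w_s^\top Y_sF_0x_s+w_s^\top Y_sw_s+\tilde O(\varpi c_s).$$
Summation by parts and (P3) give (8).

Next, $\ell_s\le-\log(1-\ell_s)=\log\det G_{s+1}-\log\det(\lambda G_s)$. Since $I\preceq G_s$ and $\|G_s\|\lesssim L$, summing gives the first bound in (9).

Applying (8) to $\Lambda_s$, and using (5) and (7), gives
$$c\sum h_s\le\sum\ell_s+\tilde O(\sqrt\nu)\Big(1+\sum h_s\Big).$$
This proves the second bound. The last claim is (8) for constant matrices. ∎

### C. Nondegeneracy of the gain update

**Lemma 5.** *For $\Theta\in\mathcal M$, $v\in\mathbb R^n\setminus\{0\}$ and $(j,l)\in(\mathbb R\times\mathbb R^n)\setminus\{0\}$, the linear map*
$$w\mapsto j\,w^\top M+v^\top\mathcal L(wl^\top)$$
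*is nonzero. By compactness, its norm is at least $c(|j|+|l|)$, uniformly for $|v|$ in a compact subset of $(0,\infty)$.*

*Proof.* The map equals $w\mapsto w^\top P\,\Xi$, where
$$\Xi=jF+\sum_{k\ge0}F^kvl^\top F^k+F^2\psi(F),\qquad \psi(z)=\sum_{k\ge0}(l^\top F^kv)z^k .$$
Suppose that $\Xi=0$. If $l=0$, then $j=0$, so assume $l\ne0$. From $\Xi-F\Xi F=0$ we get
$$vl^\top=-(I-F^2)F\big(jI+F\psi(F)\big).$$
Hence $vl^\top$ commutes with $F$, and so $Fv=\mu v$ for a real $\mu$ with $|\mu|<1$. Put $s=l^\top v$ and $j'=s-j\mu$. Then $\psi(F)=s(I-\mu F)^{-1}$ and
$$vl^\top=-(I-F^2)F(I-\mu F)^{-1}(jI+j'F).$$
Applying this identity to $v$ gives $s=-\mu(j+j'\mu)$. Equivalently, $j'(1+\mu^2)=-2\mu j$.

Thus either $j=j'=0$, or $|j'|<|j|$. In the first case the right side is zero. In the second it is invertible, because $F$ is invertible and stable. Both contradict the fact that $vl^\top$ has rank one and $n\ge2$. ∎

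### D. Proof of self-excitation

**Proposition 1.** *At every regular time, $\|G_t^{-1}\|\lesssim\delta_t$.*

*Proof.* **Step 1: a block with little new information.** For $t\le L/4$ the claim follows from $G_t\succeq\lambda^tG_0$. Otherwise put $L'=\lfloor L/\iota^2\rfloor$. By (9), the interval $[t-L/4,t)$ contains a block $[s_0,s_0+L']$ on which $\sum\ell_s\le1/4$.

Since $(1-\ell_s)\Gamma_{s-1}\preceq\Gamma_s\preceq\lambda^{-1}\Gamma_{s-1}$, on this block we have
$$\tfrac34\Gamma_{s_0}\preceq\Gamma_s\preceq\tfrac43\Gamma_{s_0}.$$
Also $\delta_s\le2\delta_t$ on the block, and $\|G_t^{-1}\|\le\frac43\tau$, where $\tau=\tau_{s_0}$. It suffices to show $\tau\lesssim\delta_t$.

A subscript $0$ on $B,M,\mathcal L,\Sigma$ will denote evaluation at $\Theta_{s_0}$. All estimates $\hat\Theta_s$ in the block are within $\tilde O(\nu)$ of this point. Other quantities are evaluated at $(\hat\Theta_s,\Gamma_s)$, and we drop the index $s$.

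**Step 2: the weakly excited directions.** Let
$$S=H^{-1/2}E^\top\Gamma EH^{-1/2}.$$
Step 5 will assign to each $\gamma\in(0,1]$ a small $\gamma'\le\gamma/32$, depending only on $\gamma$ and the problem data. Start from $\gamma=1$ and iterate this map. One of the first $m+1$ intervals $(\gamma'\tau,\gamma\tau)$ contains no eigenvalue of $S_{s_0}$. Fix that $\gamma$.

By the min–max principle, eigenvalues change by at most a factor $4$ on the block. They therefore stay in two groups, one at least $\gamma\tau/4$ and the other at most $4\gamma'\tau$. Let $\Pi$ be the spectral projector of the first group.

The matrix $[E,\Psi]$ has a bounded inverse, so $\|\Gamma\|\le C(\|S\|+h)$. If $\Pi=0$ and $\gamma'$ is small, this gives $h\ge c\tau$ throughout the block. Then (9) yields $\tau\lesssim1/L$, and we are done.

Assume therefore that $\Pi\ne0$. For a constant $\kappa=\kappa(\gamma)\ge1$, define
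$$\Omega=\Pi H^{-1/2},\quad D=(W^{1/2}M_0)^{-1},\quad y=\Omega JD,\quad \mathbf y=(y,\kappa h),\quad \varrho=|\mathbf y|,\quad \theta=\kappa h/\varrho .$$
Constants $c_\gamma,C_\gamma$ may depend on $\gamma$ and $\kappa$, but not on $\gamma'$.

Factoring $J=(E^\top\Gamma^{1/2})(\Gamma^{1/2}\Psi)$ gives
$$|(I-\Pi)H^{-1/2}J|^2\le\|(I-\Pi)S\|\,h\le4\gamma'\tau h .$$
Put $\phi^2=|J|^2+h^2$. Then $\phi^2\le C(\gamma'\tau h+\varrho^2)$ and $\varrho\le C_\gamma\sqrt{\tau h}$. Consequently,
$$\phi^2\le C\tau h,\qquad \phi^2/\varrho\le C\gamma'\theta\tau+C_\gamma\sqrt{\tau h}.\tag{10}$$
By (5) and the bounded inverse of $[E,\Psi]$, we also have $|g|\le C\phi(1+|x|)$.

**Step 3: the increments of $\mathbf y$.** First update $\hat\Theta$ with $\Gamma$ fixed. The spectral gap bounds the first two derivatives of $\Omega$ in $\hat\Theta$ by $C_\gamma$. Hence the second derivative of $\mathbf y$ is bounded by $C_\gamma\tau$.

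Put $\chi=(1+|x|^2)(1+|w|^2)$. Use Lemma 1, (5), and the identity $\Omega E^\top\Gamma EH^{-1}=S\Omega$. The increment of $\mathbf y$ is
$$(\xi(\varepsilon),0)+\zeta(\varepsilon)+O(C_\gamma\tau\phi^2\chi),\tag{11}$$
where $\xi=\xi^0+\xi^1$ and
$$\xi^0(\varepsilon)=-S\Omega Jx\,\varepsilon^\top W^{-1/2},\qquad \xi^1(\varepsilon)=-S\Omega B_0^\top\mathcal L_0(\varepsilon x^\top\Lambda)D .$$
The map $\zeta$ is linear and $\mathcal F_s$-measurable. It collects the derivatives of $\Omega$ and $h$, the error in (5), and the replacement of $B,M,\mathcal L$ by $B_0,M_0,\mathcal L_0$. Thus
$$|\xi(\varepsilon)|\le C\tau\varrho|x||\varepsilon|,\qquad |\zeta(\varepsilon)|\le\big(C_\gamma\phi^2(1+|x|)+\tilde O(\nu\tau\varrho)\big)|\varepsilon|.\tag{12}$$
In particular, the increment (11) is $\tilde O(\tau\varrho)$.

Next update $\Gamma$ by (4), with the new model fixed. We have
$$|E^\top\tilde g|\lesssim\sqrt{\tau h},\qquad |\Omega E^\top\tilde g|\lesssim\varrho,\qquad |\Psi^\top\tilde g|\lesssim h .$$
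Let $S',\Pi'$ be the values after the rank-one correction. The Davis–Kahan theorem [19] bounds $\|\Pi'-\Pi\|$ by $\|(S'-S)\Pi\|$ divided by the spectral gap. This gives $\|\Pi'-\Pi\|\lesssim\varrho\sqrt{h/\tau}$.

Since $|J|\le C\sqrt{\tau h}$, the correction changes $\mathbf y$ by $\tilde O(h\varrho)$. The factor $\lambda^{-1}$ in (4) also changes it by $\tilde O(h\varrho)$, because $1/L\lesssim h$.

**Step 4: a potential.** Put $\alpha=1/\iota$ and
$$f(\mathbf y)=\alpha^{-1}(\varrho+\kappa h)^\alpha .$$
Since $1/L\lesssim h\le\varrho\le1$, the quantity $(\varrho+\kappa h)^\alpha$ lies between two positive constants. Thus $0\le f\le C\iota$, and the $k$th derivative of $f$ is $O(\varrho^{-k})$ for $1\le k\le3$.

Expand $f$ to second order, using (10)–(12), $\varepsilon=w+d$, and (6). With $\mathbb E$ denoting expectation given $\mathcal F_s$,
$$f(\mathbf y_{s+1})-f(\mathbf y_s)\ge\mu_s+\tfrac12\mathbb E\,\nabla_y^2f[\xi(w),\xi(w)]-C_\gamma\gamma'\theta\tau^2(1+|x|^2)-\tilde O\big(\nu\tau^2+\tau\delta_t\sqrt{Lh}+h\big).\tag{13}$$
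The terms account for the expansion as follows.

- The martingale difference $\mu_s$ has the form in (P3), with coefficients $\tilde O(\tau)$. It contains the terms linear in $w$, the centered quadratic form in $\xi(w)$, and the centering of $\chi$.
- The remainder in (11) and the quadratic terms involving $\zeta(w)$ contribute at most $C_\gamma\tau\chi\phi^2/\varrho+\tilde O(\nu\tau^2)$. We bound this by (10), using $\delta_t\sqrt L\ge1$.
- The terms involving $d$ are $\tilde O(\tau|d|)$, the cubic terms are $\tilde O(\tau^3)$, and the update of $\Gamma$ contributes $\tilde O(h)$.

With $\hat y=y/|y|$, direct differentiation gives
$$\nabla_y^2f=\frac{(\varrho+\kappa h)^{\alpha-1}}{\varrho}\big[I-(2-\vartheta)\hat y\hat y^\top\big],\qquad \vartheta=\theta+\theta^2+\alpha(1-\theta).$$
The prefactor is comparable to $\varrho^{-2}$, and $\max(\alpha,\theta)\le\vartheta\le2$. At $y=0$ we have $\vartheta=2$, so the term in $\hat y$ is absent.

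Put $\varsigma^2=\mathbb E|\xi(w)|^2$ and $\varsigma_1^2=\mathbb E|\xi^1(w)|^2$. The vector $W^{-1/2}w$ is isotropic in dimension $n\ge2$. Hence
$$\mathbb E\langle\hat y,\xi^0\rangle^2\le\tfrac12\mathbb E|\xi^0|^2,\qquad\text{and so}\qquad \mathbb E\langle\hat y,\xi\rangle^2\le\tfrac12(\varsigma+3\varsigma_1)^2 .$$
Young's inequality now yields
$$\varsigma^2-(2-\vartheta)\mathbb E\langle\hat y,\xi\rangle^2\ge\frac\vartheta4\varsigma^2-\frac{36}\vartheta\varsigma_1^2\,\mathbf 1\{\vartheta<4/3\}.\tag{14}$$
For $\vartheta\ge4/3$, we used instead the trivial bound $\mathbb E\langle\hat y,\xi\rangle^2\le\varsigma^2$.

Clearly $\varsigma_1^2\le C\tau^2h^2|x|^2$. To bound $\varsigma$ from below, choose a unit vector $e$ in the range of $\Pi$ with $e^\top\Omega Jx=|\Omega Jx|$. Apply Lemma 5 with
$$j=|\Omega Jx|,\qquad l=\Lambda x,\qquad v=B_0H^{-1/2}e .$$
The norm of $v$ is bounded above and below because $B_0$ has full column rank. Since $S\succeq\gamma\tau/4$ on the range of $\Pi$,
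$$\varsigma^2\ge c\gamma^2\tau^2\big(|\Omega Jx|^2+|\Lambda x|^2\big).$$

Finally, $h/\varrho\le\vartheta/\kappa$, and $\vartheta<4/3$ implies $1-\theta^2\ge2/5$. By (14), the Hessian term in (13) is therefore at least $\tau^2x^\top\mathsf Ax$, where
$$\mathsf A=\vartheta\Big(c\gamma^2\,\frac{J^\top\Omega^\top\Omega J+\Lambda^2}{\varrho^2}-\frac{C(1-\theta^2)}{\kappa^2}I\Big).$$
Here $c$ and $C$ do not depend on $\gamma$, $\gamma'$ or $\kappa$.

**Step 5: summation.** We have $|y|^2/\varrho^2=1-\theta^2$ and $h^2/\varrho^2=\theta^2/\kappa^2$. Taking $\kappa$ to be a large multiple of $1/\gamma$ therefore gives
$$\operatorname{Tr}(\mathsf A\Sigma_0)\ge c_\gamma\vartheta .$$
Now choose $\gamma'$ so small that the term $C_\gamma\gamma'\theta(1+\operatorname{Tr}\Sigma_0)$ arising from (13) is at most $c_\gamma\vartheta/2$.

By (5) and Step 3, both $\mathsf A$ and $\theta$ are bounded and change by $\tilde O(\tau)$ per step. Sum (13) over the block. Apply (8) to $\mathsf A$ and to $\theta I$, and apply (P3) to $\mu_s$. By (9), we have $\sum h\lesssim1$ and $\sum\sqrt h\lesssim\sqrt{L'}$.

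With $X=\tau\sqrt{L'}$, and using $\vartheta\ge1/\iota$, we obtain
$$cX^2/\iota\le\tilde O\big(1+\nu X^2+\delta_t\sqrt L\,X\big).$$
The term $\tilde O(\nu X^2)$ is absorbed on the left. Thus $X\lesssim\delta_t\sqrt L$, that is, $\tau\lesssim\delta_t$. ∎

We now fix $b_1\ge1$ so that Proposition 1 gives $\|G_t^{-1}\|\le\iota^{b_1}\delta_t$. From here on, hidden exponents may depend on $b_1$, but not on $b_2$. By (6), at regular times,
$$\|\hat\Theta_t-\Theta_t\|^2\lesssim L\delta_t^3.\tag{15}$$

### E. Proof of the identification bound after a switch

**Proposition 2.** *Let $t$ be regular, with $T_i\le t<T_{i+1}$, $i\ge1$, and $\lambda^{t-T_i}\ge(L\delta^2)^{-1}$. Then*
$$\|\hat\Theta_t-\Theta_t\|^2\lesssim\mathfrak e:=\rho\sqrt\delta+\rho^3 .$$

*Proof.* The interval $[T_i,t)$ has length at most $L\log L$. A star denotes evaluation at $\Theta_*=\Theta_{T_i}$. For $s\in[T_i,t]$ we have
$$\|\Theta_s-\Theta_*\|+\tau_s+\|r_s\|\lesssim\delta,\qquad \delta_s\le2\delta\lambda^{(s-T_i)/2}.$$
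Put
$$\tilde B_s=(\hat\Theta_s-\Theta_*)E,\qquad \tilde F_s=(\hat\Theta_s-\Theta_*)\Psi_*,\qquad k_s=\mathcal K(\hat\Theta_s)-\mathcal K_* .$$
By regularity, all three are $\tilde O(\rho)$.

**Step 1: the old closed loop remains known.** Let $\mathcal I=[T_i-L,T_i)$. By the dwell time, $\delta_j\le2L^{-1/2}$ on $\mathcal I$. Then (15) gives
$$\|\hat\Theta_j-\Theta_*\|+\|K_j-\mathcal K_*\|\lesssim\sqrt\delta\qquad(j\in\mathcal I).$$
Define
$$X=\sum_{j\in\mathcal I}x_jx_j^\top,\qquad U=\Big(\sum_{j\in\mathcal I}z_jx_j^\top\Big)X^{-1}.$$
Lemma 4 gives $X\succeq cLI$, so $\|U-\Psi_*\|\lesssim\sqrt\delta$.

The regression inequality $UXU^\top\preceq\sum_{j\in\mathcal I}z_jz_j^\top$ implies
$$UU^\top\preceq CL^{-1}\lambda^{-(s-T_i)}G_{s+1}.$$
Combining this with (6) gives $\|(\hat\Theta_s-\Theta_s)U\|\lesssim\delta$. It also gives $\|\Gamma_s^{1/2}U\|^2\le C\delta^2$. Since $\|\Psi_s-U\|\lesssim\rho$, we conclude that
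$$\|\tilde F_s\|\lesssim\rho\sqrt\delta,\qquad h_s\lesssim\delta\rho^2.\tag{16}$$

**Step 2: the prediction bias has a sign.** Lemma 1 gives
$$M_*^\top\tilde B_s=-k_s^\top H_*+\tilde O(\|\tilde F_s\|+\rho^2).\tag{17}$$
Moreover, $d_s=-(\tilde F_s+\tilde B_sk_s)x_s+\tilde O(\delta)$. It follows that $|d_s|\lesssim\rho^2$ and
$$M_*^\top d_s=k_s^\top H_*k_s\,x_s+\tilde O(\mathfrak e).\tag{18}$$

**Step 3: the predicted cost cannot fall far.** By Lemma 1 and (5),
$$V(\hat\Theta_{s+1})-V(\hat\Theta_s)=2(w_s+d_s)^\top M(\hat\Theta_s)\Sigma(\hat\Theta_s)\Lambda_sx_s+\tilde O(\delta h_s).$$
By (P3), (9) and (16), the terms in $w_s$ sum to $\tilde O(\rho\sqrt\delta)$.

By (18), the term in $d_s$ equals
$$2x_s^\top\mathsf A_sx_s+\tilde O(\mathfrak eh_s),\qquad \mathsf A_s=k_s^\top H_*k_s\,\Sigma_*\Lambda_s .$$
Its average is nonnegative:
$$\operatorname{Tr}(\mathsf A_s\Sigma_*)=\operatorname{Tr}\big(k_s^\top H_*k_s\cdot\Sigma_*\Lambda_s\Sigma_*\big)\ge0 .$$
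We have $\|\mathsf A_s\|\lesssim\rho^2h_s$, and (5) gives $\|\mathsf A_{s+1}-\mathsf A_s\|\lesssim\rho\delta h_s$. Also $\varpi\lesssim\rho$ on this interval. Hence (8), (9) and (16) give
$$\sum x_s^\top\mathsf A_sx_s\ge-\tilde O(\mathfrak e).$$
Summing the increments yields $V(\hat\Theta_t)\ge V(\hat\Theta_{T_i})-\tilde O(\mathfrak e)$.

By Step 1 and (5), $\|\hat\Theta_{T_i}-\Theta_*\|\lesssim\sqrt\delta$. Lemma 1 then gives $V(\hat\Theta_{T_i})=V(\Theta_*)+\tilde O(\|\tilde F_{T_i}\|+\delta)$. Therefore
$$V(\hat\Theta_t)\ge V(\Theta_*)-\tilde O(\mathfrak e).\tag{19}$$

**Step 4: conclusion.** The cost of $\mathcal K_*$ on the model $\hat\Theta_t$ depends on that model only through the closed-loop matrix $F_*+\tilde F_t$. It therefore equals $V(\Theta_*)+O(\|\tilde F_t\|)$. Applying (1) to the model gives
$$c\|k_t\|^2\le V(\Theta_*)+C\|\tilde F_t\|-V(\hat\Theta_t).$$
By (16) and (19), $\|k_t\|^2\lesssim\mathfrak e$.

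Since $M_*$ is invertible, (17) gives $\|\tilde B_t\|^2\lesssim\mathfrak e$. Finally, $(\hat\Theta_t-\Theta_*)[E,\Psi_*]=[\tilde B_t,\tilde F_t]$, and $[E,\Psi_*]$ has a bounded inverse. This proves the claim. ∎

### F. Proofs of Theorem 1 and Corollary 1

Let $t$ be regular. If Proposition 2 applies, it gives
$$\|\hat\Theta_t-\Theta_t\|^2\le\iota^k(\rho\sqrt\delta+\rho^3)$$
with $k$ independent of $b_2$. Otherwise $\delta_t\le2L^{-1/2}$, and (15) gives $\|\hat\Theta_t-\Theta_t\|^2\le\iota^kL^{-1/2}$ after enlarging $k\ge1$.

Take $b_2=k+1$, and then take $a$ large enough for all the preceding requirements and for $\rho\le\iota^{-k-1}$. In both cases $\|\hat\Theta_t-\Theta_t\|\le\rho$. Together with Proposition 1, this shows that (3) holds at every regular time without the factors $2$.

We also have
$$\|G_{t+1}^{-1}\|\le\lambda^{-1}\|G_t^{-1}\|,\qquad \delta_{t+1}\ge\lambda^{1/2}\delta_t,\qquad \|\hat\Theta_{t+1}-\hat\Theta_t\|+\|\Delta_{t+1}\|\lesssim\delta .$$
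Hence $t+1$ is regular. Time $0$ is regular by Assumption 3, so every $t\le T$ is regular. In particular, the algorithm stays in the region where its update is defined and satisfies (2).

Statement (i) is in Lemma 3, and (ii) is Proposition 1. The estimation bounds in (iii) are the bound by $\rho$ and (15). For the latter, note that $\delta_t\le2L^{-1/2}$ once $L\log L$ steps have passed since the last switch. The cost bounds follow from (1), because
$$\|K_t-\mathcal K(\Theta_t)\|\le C\|\hat\Theta_t-\Theta_t\|+\|r_t\|,\qquad \|r_t\|\lesssim\delta_t .$$
This proves Theorem 1.

For Corollary 1, put $P_t=P(\Theta_t)$. The Riccati equation gives
$$\begin{aligned}x_t^\top Qx_t+u_t^\top Ru_t-V(\Theta_t)={}&\big|H(\Theta_t)^{1/2}(K_t-\mathcal K(\Theta_t))x_t\big|^2+x_t^\top P_tx_t-x_{t+1}^\top P_tx_{t+1}\\&+2w_t^\top P_t\Theta_tz_t+\langle P_t,w_tw_t^\top-W\rangle .\end{aligned}$$
By the gain bounds just proved, the first term sums to $\tilde O(\delta NL+T/\sqrt L)$. The next two telescope to $\tilde O(1+\delta N+TL^{-3/2})$. By (P3), the last two sum to $\tilde O(\sqrt T)$, and $\sqrt T\le T/\sqrt L$. Enlarging $b$ completes the proof. ∎
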